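# A Short Proof of the Convergence Rates for Classification with Deep Neural Networks and Logistic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shi and Zhou proved that empirical logistic risk minimization over sparse ReLU networks attains the minimax rate, up to a logarithmic factor, when the conditional class probability is Hölder smooth or compositional. The probability may equal 0 or 1, so the target function may be unbounded or infinite. We give a short proof of this theorem with the same estimator, hypotheses and parameter ranges. A one-variable inequality replaces the truncated reference loss, the variance bound and the concentration argument. A telescoping product replaces the partition of unity in the approximation of the logarithm. A pointwise comparison of probabilities replaces the second-order analysis of the approximation error. The only result on neural networks that we cite without proof is Schmidt-Hieber's approximation theorem for Hölder functions, which the original proof also cites. For suitably sized networks, the argument improves $(\log n)^5$ to $(\log n)^4$ in the rate. We also give a short proof of the matching lower bound.

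**Keywords and phrases:** deep neural networks; binary classification; logistic loss; oracle inequality; minimax rates

## 1 Introduction

Let $P$ be a Borel probability measure on $[0,1]^d\times\{-1,1\}$, with marginal $P_X$ and conditional class probability $\eta(x)=P(\{1\}|x)$. Let $\phi(t)=\log(1+e^{-t})$ be the logistic loss. The *logistic risk* and the *misclassification error* of a measurable function $f:[0,1]^d\to\mathbb R$ are
$$\mathcal R^\phi_P(f)=\int\phi(yf(x))\,dP(x,y),\qquad \mathcal R_P(f)=P\big(y\ne \operatorname{sgn}f(x)\big),$$
where $\operatorname{sgn}0=1$. Subtracting their infima over all measurable functions gives the excess risks $\mathcal E^\phi_P(f)$ and $\mathcal E_P(f)$. Given an i.i.d. sample $\{(X_i,Y_i)\}_{i=1}^n$ from $P$, an *empirical risk minimizer* (ERM) over a class $\mathcal F$ is a statistic
$$\hat f_n\in\operatorname*{arg\,min}_{f\in\mathcal F}\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$

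The logistic risk is minimized by $\log\frac{\eta}{1-\eta}$, which blows up where $\eta$ approaches 0 or 1. This function cannot be approximated uniformly, and its loss is not a bounded random variable. Zhang, Shi and Zhou [14] overcame both obstacles. Their main theorem [14, Theorem 2.3] gives nearly optimal rates for ERMs over ReLU networks when $\eta$ is a composition of Hölder functions and maxima. It contains the Hölder case [14, Theorem 2.2]. The proof uses an oracle inequality, an approximation theorem for the logarithm, and fifteen lemmas.

We prove the same theorem in three short steps.

- **Sample error.** The excess loss $\ell$ is a log-likelihood ratio. Hence it is bounded *above* on a bounded class, and $\mathbb Ee^{-\ell}\le1$. One scalar inequality turns these two facts into an oracle inequality (Theorem 2.1). This is a direct form of a known principle [2, 7, 13].
- **The logarithm.** Let $\pi$ denote clipping to $[0,1]$. Every $u\in[1,2^{J+1}]$ is the product of the numbers $1+\pi(2^{-k}u-1)$, $0\le k\le J$. So $\log u$ is a plain sum of copies of one smooth function (Theorem 2.3).
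- **Approximation error.** If $|\tilde\eta-\eta|\le\delta$, the function $\log\frac{\tilde\eta+\delta}{1-\tilde\eta+\delta}$ underestimates neither class probability by more than a factor $1+2\delta$. Its excess loss is therefore at most $2\delta$ pointwise (Lemma C.1).

Section 2 states the results, Section 3 compares the proof with earlier ones and credits the ideas used, and Section 4 concludes. Appendices A and B contain the standard facts about networks. Appendix C contains the proofs of the results in Section 2.

### 1.1 Conventions and Notations

We write $a\vee b$ and $a\wedge b$ for maximum and minimum, and $\|f\|$ for the supremum norm on the unit cube. The covering number $\mathcal N(\mathcal F,\gamma)$ is the least size of a subset of $\mathcal F$ that is a $\gamma$-net of $\mathcal F$ in this norm. For positive sequences, $a_n\lesssim b_n$ means $a_n\le Cb_n$ for all large $n$, and $\asymp$ means $\lesssim$ in both directions. Estimators are jointly measurable in the sample and in $x$.

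Put
$$p(y|x)=P(\{y\}|x),\qquad p_f(y|x)=e^{-\phi(yf(x))}=\frac1{1+e^{-yf(x)}},\qquad \ell_f(x,y)=\log\frac{p(y|x)}{p_f(y|x)}.$$
Both $p(\cdot|x)$ and $p_f(\cdot|x)$ sum to one, and $\ell_f$ is finite $P$-almost surely. Since $\phi$ is 1-Lipschitz,
$$|\ell_f-\ell_g|\le\|f-g\|,\qquad |\mathcal E^\phi_P(f)-\mathcal E^\phi_P(g)|\le\|f-g\|.\tag{1.1}$$
Let $\mathrm{KL}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with $0\log0=0$. We use two textbook inequalities [11, Lemmas 2.4 and 2.5]:
$$\mathrm{KL}(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad \mathrm{KL}(a,b)\ge2(a-b)^2.\tag{1.2}$$

For $\beta,r>0$ and $k=\lceil\beta\rceil-1$, the Hölder ball $\mathcal B^\beta_r([0,1]^d)$ consists of the $C^k$ functions $g$ with
$$\max_{|\mathbf m|\le k}\|D^{\mathbf m}g\|+\max_{|\mathbf m|=k}\ \sup_{x\ne z}\frac{|D^{\mathbf m}g(x)-D^{\mathbf m}g(z)|}{\|x-z\|_2^{\beta-k}}\le r.$$

### 1.2 Spaces of Fully Connected Neural Networks

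Let $\sigma(t)=t\vee0$, applied coordinatewise. A *layer* is a map $z\mapsto\sigma(\mathbf Wz-v)$. A *network* is a composition of layers followed by a linear functional. Its parameters are the entries of all the matrices, biases and the functional. As in [14], $\mathcal F^{\mathbf{FNN}}_d(G,N,S,B,F)$ is the set of networks $f:\mathbb R^d\to\mathbb R$ such that:

- there are at most $G$ layers, each with at most $N$ outputs;
- at most $S$ parameters are nonzero, and all lie in $[-B,B]$;
- $\|f\|\le F$.

It is convenient to build networks from pieces that have no final functional. A *block of size* $(L,N)$ is a composition of $L\ge1$ layers, each with at most $N$ outputs, having at most $LN$ nonzero parameters, all in $[-1,1]$. Blocks obey three rules.

1. Both $L$ and $N$ may be increased. Indeed, outputs are nonnegative, so identity layers can be appended.
2. Composing blocks of sizes $(L,N)$ and $(L',N)$ gives a block of size $(L+L',N)$.
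3. Running blocks of sizes $(L,N)$ and $(L,N')$ in parallel gives a block of size $(L,N+N')$.

"Size $O(L,N)$" means size $(L',N')$ with $L'\le CL$ and $N'\le CN$. Clipping to $[0,1]$, doubling and maximum are blocks of fixed size:
$$\pi(t)=\sigma(1-\sigma(1-t)),\qquad 2a=\sigma(\sigma(a)+\sigma(a)),\qquad a\vee b=\sigma(\sigma(a-b)+\sigma(b)),\tag{1.3}$$
for $t\in\mathbb R$ and $a,b\ge0$.

## 2 Main Results

### 2.1 Main Upper Bounds

The first result holds for every distribution $P$.

**Theorem 2.1.** *Let $\mathcal F$ be a nonempty class of measurable functions with $\|f\|\le F$ for all $f\in\mathcal F$. Let $\gamma>0$ and $W=\mathcal N(\mathcal F,\gamma)<\infty$. Then every ERM $\hat f_n$ over $\mathcal F$ satisfies*
$$\mathbb E\,\mathcal E^\phi_P(\hat f_n)\le2\inf_{f\in\mathcal F}\mathcal E^\phi_P(f)+\frac{8(F+1)\log W}{n}+3\gamma.$$

We next recall the compositional model of [14]. Fix $\beta,r>0$, an integer $q\ge0$, and positive integers $d,K,d_*,d_\star$. Assume $d_*\le d$, and also $d_*\le K$ if $q>0$. Let $\mathcal G^{\mathbf{CHOM}}$ be the set of functions $h_q\circ\cdots\circ h_0$ such that:

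- $h_0$ is defined on $[0,1]^d$, and $h_1,\dots,h_q$ are defined on $[0,1]^K$;
- $h_0,\dots,h_{q-1}$ take values in $[0,1]^K$, and $h_q$ is real-valued;
- each coordinate of each $h_i$ is either a member of $\mathcal B^\beta_r([0,1]^{d_*})$ applied to $d_*$ of its input variables, or the maximum of at most $d_\star$ of them.

Let $\mathcal H$ be the set of all $P$ whose $\eta$ agrees $P_X$-almost surely with a member of $\mathcal G^{\mathbf{CHOM}}$. There is no condition on $P_X$. Throughout, we write
$$\theta=1\wedge\beta,\qquad\beta_*=\beta\theta^q,\qquad\kappa=\frac{\beta_*}{d_*+\beta_*}.$$

**Theorem 2.2 (main theorem).** *There is a constant $c$, depending only on $(d_\star,d_*,\beta,r,q)$, with the following property. Let $\tau\ge4$ and $\nu\ge0$, and put*
$$\rho_n=\Big(\frac{(\log n)^\tau}{n}\Big)^{\kappa},\qquad s=\frac{d_*}{\beta_*}.$$
*Suppose that*
$$\begin{gathered}c\log n\le G\lesssim\log n,\qquad N\asymp\rho_n^{-s},\qquad S\asymp\rho_n^{-s}\log n,\\ 1\le B\lesssim n^\nu,\qquad\kappa\log n\le F\lesssim\log n.\end{gathered}\tag{2.1}$$
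*Then every ERM $\hat f_n$ over $\mathcal F^{\mathbf{FNN}}_d(G,N,S,B,F)$ satisfies*
$$\sup_{P\in\mathcal H}\mathbb E\,\mathcal E^\phi_P(\hat f_n)\lesssim\rho_n,\qquad\sup_{P\in\mathcal H}\mathbb E\,\mathcal E_P(\hat f_n)\lesssim\rho_n^{1/2}.$$

Since $\kappa s=d_*/(d_*+\beta_*)$, the case $\tau=5$ is exactly [14, Theorem 2.3]. Taking also $q=0$ and $d_*=d$ gives [14, Theorem 2.2], with the rate $((\log n)^5/n)^{\beta/(\beta+d)}$ for Hölder smooth $\eta$. The case $\tau=4$ gives a smaller logarithmic factor, with networks that are larger by a power of $\log n$.

To pass from a network for $\eta$ to a network for the log-odds, we use the following result.

**Theorem 2.3.** *Let $s>0$, and let $\delta=2^{-J}$ for an integer $J\ge1$. There is a block $\Lambda$ of size $O(\log\frac1\delta,\delta^{-s})$, with constant depending only on $s$, such that*
$$|\Lambda(t)-\log(1+t/\delta)|\le\delta\qquad\text{for all }t\in[0,1].$$

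### 2.2 Main Lower Bounds

Let $\mathcal G^{\mathbf{CH}}\subset\mathcal G^{\mathbf{CHOM}}$ consist of the compositions that use only Hölder components. For $A\in[0,1)$, let $\mathcal H_A\subset\mathcal H$ consist of the distributions for which $P_X$ is Lebesgue measure, $\eta\in\mathcal G^{\mathbf{CH}}$ takes values in $[0,1]$, and $|2\eta-1|>A$ almost everywhere.

**Theorem 2.4.** *There is $c_0>0$, depending only on $(d_*,\beta,r,q)$, such that every estimator $\hat f_n$ satisfies*
$$\sup_{P\in\mathcal H_A}\mathbb E\,\mathcal E^\phi_P(\hat f_n)\ge c_0n^{-\kappa}\qquad\text{whenever }n>\Big(\frac2{1-A}\Big)^{1/\kappa}.$$

This is [14, Theorem 2.6], with 2 in place of 7 in the condition on $n$. It shows that the rate for the logistic risk in Theorem 2.2 is optimal up to the logarithmic factor.

## 3 Discussions on Related Work

**The original proof.** The model, the theorem and the plan of composing a network for $\eta$ with a network for the logarithm are taken from [14]. So is the idea of reducing the logarithm to a fixed interval by dyadic scaling. The table shows what replaces each part of that proof.

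| Task | In [14] | Here |
|---|---|---|
| Unbounded loss | Truncated reference loss and a four-case variance bound (Lemmas C.9, C.10) | Inequality (C.1) |
| Sample error | Ghost sample, normalized maxima, Bernstein's inequality, tail integration (Theorem 2.1) | Jensen's inequality |
| Logarithm | Local networks glued by a partition of unity and multiplication networks (Theorem 2.4) | Identity (C.4) |
| Approximation error | Second-order estimates and three ranges of $\eta$ (Lemmas C.6–C.8, C.15) | The bound $p_f\ge p/(1+2\delta)$ |
| Lower bound | A packing, and estimates of two divergences (Lemmas C.18–C.22) | Assouad's argument around $\eta=0$ |

The covering estimate and the propagation of errors through a composition follow Schmidt-Hieber [10, Lemmas 5 and 3], as they do in [14]. We include proofs of both.

**Oracle inequalities.** Exponential moments of likelihood ratios were used in this way by Barron and Cover [2] and T. Zhang [13]. The inequality $\mathbb Ee^{-\ell}\le1$ is the central condition of van Erven et al. [6]. Grünwald and Mehta [7] showed that this condition, together with control of the upper tail, yields excess risk bounds. Their work extends a comparison of Birgé and Massart [4]. Variance bounds that are linear in the size of the loss appear in Bakhtiari et al. [1, Proposition 15] and, for the logistic loss with an unbounded target, in Lei, Shi and Yuan [8].

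We therefore claim no novelty for the principle behind Theorem 2.1 or for its linear dependence on $F$. The gain is in the derivation, which needs no variance bound, localization or intermediate divergence. Taking the exponential moment at a parameter of order $1/F$ matters here. The usual parameter $1/2$ gives a Hellinger bound, and converting that bound multiplies the approximation error by $F$. This would lose a factor $\log n$ for the networks prescribed in (2.1).

**Other analyses of cross-entropy minimization.** The closest earlier result is due to Bos and Schmidt-Hieber [5]. They treat Hölder class probabilities under a truncated Kullback–Leibler risk. After their Theorem 3.3, they note that bounding the network outputs from below gives an untruncated bound, and that compositional assumptions can be incorporated. Their proof adapts the regression oracle inequality of [10], approximates the logarithm by local Taylor polynomials, and estimates a $\chi^2$-divergence. None of these steps is needed here.

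Yara and Terada [12] obtain compositional rates and lower bounds in the weaker Hellinger distance, using empirical process theory. Bilodeau, Foster and Roy [3] obtain Kullback–Leibler rates in well-specified models by additively smoothing the maximum likelihood estimator. We use the same classical smoothing, but apply it only to the comparison function, so the estimator is unchanged. A recent network for the log-odds, based on polynomial approximation on subintervals, is given in [9, Lemma 4].

## 4 Conclusion

The rates of [14] follow from the standard approximation and covering bounds for ReLU networks, together with a scalar inequality, a telescoping product and additive smoothing. The argument never divides the input space according to the size of $\eta$. It also recovers the general oracle inequality [14, Theorem 2.1] with smaller constants (Remark C.1). We have not revisited the separate result on piecewise smooth decision boundaries [14, Theorem 2.5].

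## Appendix A. Covering Numbers of Spaces of Fully Connected DNNs

**Lemma A.1.** *Let $G,N,S,B\in[1,\infty)$, $\gamma\in(0,1]$ and $D=(N\vee d)+1$. There is an absolute constant $C$ such that, for every $F\ge0$,*
$$\log\mathcal N\big(\mathcal F^{\mathbf{FNN}}_d(G,N,S,B,F),\gamma\big)\le C\,SG\log(DB/\gamma).$$

*Proof.* Pad each layer with zeros to width $\lfloor N\rfloor$. A network of a given depth is then described by a vector of at most $(G+1)D^2$ parameters. Count the final functional as one more stage after the layers. On the cube, the outputs of stage $k$ are bounded by $(DB)^k$.

Suppose two parameter vectors differ by at most $\xi$ in each entry. The largest difference $e_k$ between their outputs at stage $k$ satisfies $e_0=0$ and $e_k\le DBe_{k-1}+\xi(DB)^k$. Hence $e_k\le k\xi(DB)^k$. For $\xi=\gamma/((G+1)(DB)^{G+1})$, the two networks are within $\gamma$.

Now group the networks by their depth and by the integers $\lfloor w/\xi\rfloor$, where $w$ runs over the parameters. At most $S$ of these integers are nonzero. Listing their positions and values shows that there are at most
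$$(G+1)\big[(G+1)D^2(2B/\xi+2)\big]^S$$
groups. One member of each nonempty group gives a $\gamma$-net. Taking logarithms proves the bound. ∎

## Appendix B. Approximation Theory of Fully Connected DNNs

The following is [10, Theorem 5], with its explicit constants merged into one. The Hölder norm used there is equivalent to ours.

**Theorem B.1 (Schmidt-Hieber).** *For every integer $k\ge1$ and all $\alpha,R>0$ there is a constant $C$ with the following property. For all $g\in\mathcal B^\alpha_R([0,1]^k)$ and all integers $m\ge1$ and $N\ge C$, some $\bar g\in\mathcal F^{\mathbf{FNN}}_k(Cm,CN,CNm,1,\infty)$ satisfies*
$$\|\bar g-g\|\le C\big(N2^{-m}+N^{-\alpha/k}\big).$$

**Corollary B.1.** *For $g\in\mathcal B^\alpha_R([0,1]^k)$ and $\varepsilon\in(0,\frac12]$, there is a $[0,1]$-valued block $\tilde g$ of size $O(\log\frac1\varepsilon,\varepsilon^{-k/\alpha})$ with $\|\tilde g-\pi\circ g\|\le\varepsilon$. The constant depends only on $(k,\alpha,R)$.*

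*Proof.* Choose $N$ of order $\varepsilon^{-k/\alpha}$ and $m$ of order $\log\frac1\varepsilon$ so that $\|\bar g-g\|\le\varepsilon$. Put $\tilde g=\pi\circ\bar g$. This is a block, because the first layer of $\pi$ in (1.3) absorbs the final functional of $\bar g$. The error bound holds because $\pi$ is 1-Lipschitz. ∎

## Appendix C. Proofs of Results in the Main Body

### C.1 Proofs of Some Properties of the Excess Risk

**Lemma C.1.** *For every measurable $f:[0,1]^d\to\mathbb R$,*
$$\mathcal E^\phi_P(f)=\int\ell_f\,dP=\int\mathrm{KL}\big(\eta(x),p_f(1|x)\big)\,dP_X(x)\qquad\text{and}\qquad\mathcal E_P(f)\le\sqrt{2\mathcal E^\phi_P(f)}.$$
*Moreover, let $\delta>0$, and let $\tilde\eta:[0,1]^d\to[0,1]$ be measurable with $|\tilde\eta-\eta|\le\delta$ $P_X$-almost surely. Then*
$$f^\circ=\log\frac{\tilde\eta+\delta}{1-\tilde\eta+\delta}\qquad\text{satisfies}\qquad\mathcal E^\phi_P(f^\circ)\le2\delta.$$

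*Proof.* Almost surely,
$$p_{f^\circ}(1|\cdot)=\frac{\tilde\eta+\delta}{1+2\delta}\ge\frac{\eta}{1+2\delta},\qquad p_{f^\circ}(-1|\cdot)=\frac{1-\tilde\eta+\delta}{1+2\delta}\ge\frac{1-\eta}{1+2\delta}.$$
Thus $\ell_{f^\circ}\le\log(1+2\delta)\le2\delta$.

Put $H=-\int\log p\,dP\in[0,\log2]$. For every $f$,
$$\mathcal R^\phi_P(f)-H=\int\ell_f\,dP=\int\mathrm{KL}\big(\eta,p_f(1|\cdot)\big)\,dP_X\ge0.$$
Taking $f=f^\circ$ with $\tilde\eta=\eta$ and $\delta\to0$ shows that $\inf_f\mathcal R^\phi_P(f)=H$. This proves the identity for $\mathcal E^\phi_P$ and the bound for $f^\circ$.

Finally, $\mathcal E_P(f)$ is the $P_X$-integral of $|2\eta-1|$ over the set where $\operatorname{sgn}f\ne\operatorname{sgn}(2\eta-1)$. On this set, $\frac12$ lies between $\eta$ and $p_f(1|\cdot)$. By (1.2),
$$|2\eta-1|\le2|\eta-p_f(1|\cdot)|\le\sqrt{2\,\mathrm{KL}(\eta,p_f(1|\cdot))}$$
there. Integrate and apply Jensen's inequality. ∎

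### C.2 Proof of Theorem 2.1

Let $M=F+1$ and $\lambda=1/(4M)$. We claim that
$$e^{-\lambda t}\le1-\frac\lambda2\,t+\frac\lambda2\,(e^{-t}-1)\qquad\text{for all }t\le M.\tag{C.1}$$
The right side minus the left side vanishes at $t=0$. Its derivative is $\frac\lambda2\chi(e^{-t})$, where $\chi(z)=2z^\lambda-1-z$. The function $\chi$ is concave, $\chi(1)=0$, and $\chi(e^{-M})\ge2e^{-1/4}-1-e^{-1}>0$. So the derivative is nonpositive for $t\le0$ and nonnegative for $0\le t\le M$. This proves (C.1).

For $f\in\mathcal F$ we have
$$\ell_f\le\phi(-F)\le M,\qquad\int e^{-\ell_f}\,dP=\int\sum_{y:\,p(y|x)>0}p_f(y|x)\,dP_X(x)\le1.$$
Put $t=\ell_f$ in (C.1) and integrate. By Lemma C.1,
$$\int e^{-\lambda\ell_f}\,dP\le1-\frac\lambda2\mathcal E^\phi_P(f)\le e^{-\lambda\mathcal E^\phi_P(f)/2}.\tag{C.2}$$

Define
$$\Delta(f)=\frac12\mathcal E^\phi_P(f)-\frac1n\sum_{i=1}^n\ell_f(X_i,Y_i).$$
By independence and (C.2), $\mathbb Ee^{n\lambda\Delta(f)}\le1$. Let $f_1,\dots,f_W\in\mathcal F$ be a $\gamma$-net. Jensen's inequality gives
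$$\mathbb E\max_j\Delta(f_j)\le\frac1{n\lambda}\log\sum_{j=1}^W\mathbb Ee^{n\lambda\Delta(f_j)}\le\frac{\log W}{n\lambda}.\tag{C.3}$$
By (1.1), $|\Delta(f)-\Delta(g)|\le\frac32\|f-g\|$. Since $\hat f_n$ minimizes $\sum_i\ell_f(X_i,Y_i)$ over $\mathcal F$, every fixed $f\in\mathcal F$ satisfies
$$\frac12\mathcal E^\phi_P(\hat f_n)=\Delta(\hat f_n)+\frac1n\sum_{i=1}^n\ell_{\hat f_n}(X_i,Y_i)\le\max_j\Delta(f_j)+\frac32\gamma+\frac1n\sum_{i=1}^n\ell_f(X_i,Y_i).$$
Take expectations, use (C.3), and take the infimum over $f$. ∎

**Remark C.1.** The same argument proves [14, Theorem 2.1], although we do not need that result. There one is given a function $\psi$ with $|\psi|\le M$. The functions $\ell'_f=\phi(yf(x))-\psi(x,y)$ are assumed to satisfy $\int(\ell'_f)^2dP\le\Gamma E(f)$ on $\mathcal F$, where $E(f)=\int\ell'_f\,dP\ge0$.

Fix $\varepsilon\in(0,1)$ and let $1/\lambda=M+\Gamma(1+\varepsilon)/\varepsilon$. Then $\lambda\ell'_f\ge-1$. Since $e^{-t}\le1-t+t^2$ for $t\ge-1$, we get $\int e^{-\lambda\ell'_f}dP\le e^{-\lambda E(f)/(1+\varepsilon)}$. Repeating the steps after (C.2), with $\frac1{1+\varepsilon}$ in place of $\frac12$, gives
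$$\mathbb E\,E(\hat f_n)\le(1+\varepsilon)\inf_{f\in\mathcal F}E(f)+\Big((1+\varepsilon)M+\frac{(1+\varepsilon)^2}{\varepsilon}\Gamma\Big)\frac{\log W}n+(2+\varepsilon)\gamma.$$
Each term is at most the corresponding term in [14, Theorem 2.1].

### C.3 Proof of Theorem 2.3

For $t\in[0,1]$, put $u=1+t/\delta\in[1,2^{J+1}]$. Comparing $u$ with $2^k$ and $2^{k+1}$ shows that
$$1+\pi(2^{-k}u-1)=\frac{u\wedge2^{k+1}}{u\wedge2^k}.$$
The product over $0\le k\le J$ telescopes to $u$. Hence
$$\log u=\sum_{k=0}^Jg\big(\pi(2^{-k}u-1)\big),\qquad\text{where }g(z)=\log(1+z).\tag{C.4}$$

The function $g:[0,1]\to[0,1]$ is infinitely differentiable. Apply Corollary B.1 to it with $\alpha=4/s$ and $\varepsilon=\delta^2$. This gives a block $\tilde g$ of size $O(J,\delta^{-s/2})$. Define $\Lambda(t)$ as the sum in (C.4) with $\tilde g$ in place of $g$. Its error is at most $(J+1)\delta^2\le\delta$.

It remains to check the size. By (1.3), $u$ is computed from $t$ by $J$ doublings and one more layer. Each summand $\tilde g(\pi(\sigma(2^{-k}u-1)))$ is a block of size $O(J,\delta^{-s/2})$ in $u$. There are $J+1=O(\delta^{-s/2})$ summands, which we run in parallel. They are nonnegative, so one further layer adds them. The total size is $O(J,\delta^{-s})$. ∎

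### C.4 Proof of Theorem 2.2

In this subsection $s=d_*/\beta_*$, and the constants in all block sizes depend only on $(d_\star,d_*,\beta,r,q)$.

**Lemma C.2.** *For $h\in\mathcal G^{\mathbf{CHOM}}$ and $\delta\in(0,\frac12]$, there is a block $\tilde\eta$ of size $O(\log\frac1\delta,\delta^{-s})$ that maps $[0,1]^d$ into $[0,1]$ and satisfies $\|\tilde\eta-\pi\circ h\|\le\delta$.*

*Proof.* Fix $\varepsilon\in(0,\frac12]$. Each coordinate $u$ of $h_i\circ\cdots\circ h_0$ has the form $g(u_1,\dots,u_k)$ with $k\le d_*\vee d_\star$. Here $g$ is a member of $\mathcal B^\beta_r([0,1]^{d_*})$ or a maximum. The $u_j$ are $[0,1]$-valued coordinates of the previous level, or input variables if $i=0$. For both kinds of $g$,
$$|g(z)-g(z')|\le(1\vee rd_*)\|z-z'\|_\infty^\theta\qquad\text{on }[0,1]^k.$$

Define $\tilde u=\tilde g(\tilde u_1,\dots,\tilde u_k)$ recursively, representing input variables exactly. For a Hölder function $g$, take $\tilde g$ from Corollary B.1. For a maximum, take the exact block obtained from (1.3). Each $\tilde u$ is $[0,1]$-valued on the cube. It is assembled from a bounded number of these blocks, so it has size $O(\log\frac1\varepsilon,\varepsilon^{-d_*/\beta})$.

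Let $e_i$ be the largest value of $\|\tilde u-\pi\circ u\|$ at level $i$. Then $e_0\le\varepsilon$ and $e_i\le\varepsilon+(1\vee rd_*)e_{i-1}^\theta$. Hence $e_q\le C\varepsilon^{\theta^q}$ for some $C=C(d_*,\beta,r,q)\ge1$. Take $\varepsilon=(\delta/C)^{1/\theta^q}$. ∎

*Proof of Theorem 2.2.* Let $P\in\mathcal H$, so that $\eta=h=\pi\circ h$ almost surely for some $h\in\mathcal G^{\mathbf{CHOM}}$. For $\delta=2^{-J}\le\frac12$, take $\tilde\eta$ from Lemma C.2 and $\Lambda$ from Theorem 2.3, and set
$$\tilde f=\Lambda(\tilde\eta)-\Lambda(1-\tilde\eta).$$
This function is within $2\delta$ of the function $f^\circ$ in Lemma C.1. By (1.1),
$$\mathcal E^\phi_P(\tilde f)\le4\delta.\tag{C.5}$$

The pair $(\Lambda(\tilde\eta),\Lambda(\sigma(1-\tilde\eta)))$ is a block of size $O(\log\frac1\delta,\delta^{-s})$. Applying the functional $(1,-1)$ to it gives $\tilde f$ on the cube. Also, $0\le\Lambda\le\log(1+\frac1\delta)+\delta\le1+\log\frac1\delta$ on $[0,1]$. So there is $c=c(d_\star,d_*,\beta,r,q)$ such that
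$$\tilde f\in\mathcal F^{\mathbf{FNN}}_d\Big(c\log\tfrac1\delta,\ c\delta^{-s},\ c\delta^{-s}\log\tfrac1\delta,\ 1,\ 1+\log\tfrac1\delta\Big).$$
This is the constant $c$ of the theorem.

By (2.1), we can fix $a\ge3$ so large that $ca^{-s}\rho_n^{-s}\le N$ and $ca^{-s}\rho_n^{-s}\log n\le S$ for all large $n$. Let $\delta$ be the power of two in $[a\rho_n,2a\rho_n)$. For large $n$ we have $3n^{-\kappa}\le\delta\le\frac12$, and hence $1+\log\frac1\delta\le\kappa\log n\le\log n$. It follows that $\tilde f\in\mathcal F:=\mathcal F^{\mathbf{FNN}}_d(G,N,S,B,F)$.

Lemma A.1 and (2.1) give $\log\mathcal N(\mathcal F,1/n)\lesssim\rho_n^{-s}(\log n)^3$. By Theorem 2.1 with $\gamma=1/n$ and (C.5),
$$\mathbb E\,\mathcal E^\phi_P(\hat f_n)\lesssim\rho_n+\rho_n^{-s}\frac{(\log n)^4}{n}+\frac1n\lesssim\rho_n.$$
The last step uses $\rho_n^{1+s}=(\log n)^\tau/n$ and $\tau\ge4$. Neither the constants nor the threshold for $n$ depend on $P$. Finally, Lemma C.1 and Jensen's inequality give
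$$\mathbb E\,\mathcal E_P(\hat f_n)\le\big(2\,\mathbb E\,\mathcal E^\phi_P(\hat f_n)\big)^{1/2}\lesssim\rho_n^{1/2}.\qquad∎$$

### C.5 Proof of Theorem 2.4

We use Assouad's argument [11, Chapter 2], with the compositional bumps from the proof of [10, Theorem 3].

Fix a nonzero smooth function $w:\mathbb R^{d_*}\to[0,1]$ with compact support in $(0,1)^{d_*}$. Scale it down so that its partial derivatives of orders $0,\dots,\lceil\beta\rceil$ are bounded by $r/(3d_*)$. Let $m=\lceil n^{1/(d_*+\beta_*)}\rceil$, and let $j$ range over $\{0,\dots,m-1\}^{d_*}$. For a binary vector $\omega=(\omega_j)$, put
$$g_\omega(z)=m^{-\beta}\sum_j\omega_jw(mz-j).$$
The translates of $w$ have disjoint supports. So $\Phi=\sum_j\omega_jw(\cdot-j)$ obeys the same derivative bounds, and its Hölder-$\beta$ norm on $\mathbb R^{d_*}$ is at most $r$. The rescaling $\Phi\mapsto m^{-\beta}\Phi(m\,\cdot)$ does not increase this norm. Hence $g_\omega\in\mathcal B^\beta_r([0,1]^{d_*})$.

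Let $T(t)=\frac{1\wedge r}2t^\theta$. This function maps $[0,1]$ into itself, and $z\mapsto T(z_1)$ belongs to $\mathcal B^\beta_r([0,1]^{d_*})$. Its $q$-fold iterate is $c_2t^{\theta^q}$ for some $c_2\in(0,1]$. Write $x'=(x_1,\dots,x_{d_*})$ and define
$$\eta_\omega(x)=c_2\,g_\omega(x')^{\theta^q}=\sum_j\omega_jb_j(x),\qquad b_j(x)=c_2m^{-\beta_*}w(mx'-j)^{\theta^q}.$$
Filling the unused coordinates of each $h_i$ with zeros shows that $\eta_\omega\in\mathcal G^{\mathbf{CH}}$. Also $0\le\eta_\omega\le n^{-\kappa}<(1-A)/2$. So the distribution $P_\omega$ with uniform marginal and class probability $\eta_\omega$ lies in $\mathcal H_A$.

The functions $b_j$ have disjoint supports $Q_j$ and a common integral
$$\mu=c_1m^{-\beta_*-d_*}\le c_1/n,\qquad\text{where }c_1=c_2\int w^{\theta^q}\in(0,1).$$
Write $\hat p=p_{\hat f_n}(1|\cdot)$ and $I_j(\omega)=\int_{Q_j}\mathrm{KL}(\eta_\omega,\hat p)\,dx$. By Lemma C.1, $\mathcal E^\phi_{P_\omega}(\hat f_n)\ge\sum_jI_j(\omega)$.

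Suppose $\omega$ and $\omega'$ differ only at $j$. For every sample, (1.2) gives
$$I_j(\omega)+I_j(\omega')\ge\int_{Q_j}\Big(\hat p+\big(\sqrt{b_j}-\sqrt{\hat p}\big)^2\Big)dx\ge\frac\mu2.$$
The total variation distance between $P_\omega$ and $P_{\omega'}$ is $\mu$. Thus the measure $P_\omega^{\otimes n}\wedge P_{\omega'}^{\otimes n}$ has mass at least $1-n\mu\ge1-c_1$, and
$$\mathbb E_\omega I_j(\omega)+\mathbb E_{\omega'}I_j(\omega')\ge(1-c_1)\frac\mu2.$$
Average over $\omega$ and sum over the $m^{d_*}$ indices $j$. Since $m\le2n^{1/(d_*+\beta_*)}$, we obtain
$$\max_\omega\mathbb E_\omega\,\mathcal E^\phi_{P_\omega}(\hat f_n)\ge\frac{c_1(1-c_1)}4\,m^{-\beta_*}\ge\frac{c_1(1-c_1)}{4\cdot2^{\beta_*}}\,n^{-\kappa}.\qquad∎$$

## References

[1] A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz and C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.

[2] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

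[3] B. Bilodeau, D. J. Foster and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *The Annals of Statistics*, 51(2):762–790, 2023.

[4] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3):329–375, 1998.

[5] T. Bos and J. Schmidt-Hieber. Convergence rates of deep ReLU networks for multiclass classification. *Electronic Journal of Statistics*, 16(1):2724–2773, 2022.

[6] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

[7] P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21(56):1–80, 2020.

[8] G. Lei, L. Shi and X. Yuan. High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022, 2026.

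[9] J. Ren, C. M. Madrid Padilla and O. H. Madrid Padilla. Distributional regression for arbitrary response variables using ReLU neural networks. arXiv:2610.16142, 2026.

[10] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48(4):1875–1897, 2020.

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[12] A. Yara and Y. Terada. Nonparametric logistic regression with deep learning. arXiv:2401.12482, 2024.

[13] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52(4):1307–1321, 2006.

[14] Z. Zhang, L. Shi and D.-X. Zhou. Classification with deep neural networks and logistic loss. *Journal of Machine Learning Research*, 25(125):1–117, 2024. Statement numbers refer to arXiv:2307.16792.
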